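# Tracking the Best Strategy in Every Subgame

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider switching regret in the extensive-form bandit problem. We ask whether the $\tilde{\mathcal O}(\sqrt T)$ bound for the whole game can be strengthened so that every subgame has regret $\tilde{\mathcal O}(N^{\alpha})$, where $N$ is the expected number of visits to that subgame and the exponent $\alpha$ may depend on the subgame. For every game satisfying a mild richness condition we determine exactly which exponents can be attained together, given that the exponent of the whole game is below $1$. The condition is that $\alpha_1+\alpha_1\alpha_2\cdots\alpha_k\ge1$ along every sequence of consecutive information sets. In particular, exponent $1/2$ for the whole game forces the trivial exponent $1$ in every other subgame. The best common exponent at depth $H$ is the root of $\alpha+\alpha^H=1$, which at depth two is the reciprocal of the golden ratio. The lower bound applies to all learners and needs only an oblivious adversary and one switch. The matching algorithm takes $\mathcal O(H^2B)$ time per trial, where $B$ bounds the number of actions at an information set.

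## 1 Introduction

We consider a learner who plays a perfect recall extensive-form game for $T$ trials against environments chosen in advance. It sees only its loss and the information sets (*infosets*) through which it passes. Pasteris, Savani and Turocy (2026) studied its regret against a sequence of policies with $K$ constant segments. They proposed the algorithm TrackEFG, with a tuned bound of $\tilde{\mathcal O}(\sqrt{HKAT})$, where $H$ is the depth of the learner's tree and $A$ is its number of actions. The order of this bound in $K$, $A$ and $T$ is already optimal for a game with one infoset.

Such a bound says nothing about how well the learner plays in a position that it reaches only $\sqrt T$ times. In games one usually wants good play in every position that arises. Since TrackEFG makes a FixedShare update at each infoset whenever that infoset is visited, one might hope for a tracking bound in each subgame, measured in that subgame's own number of visits.

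Formally, let $I_t(v)$ indicate that infoset $v$ is visited on trial $t$, and let $\ell_t$ be the loss on that trial. Let $\Lambda_v(\pi,\mu)$ be the expected loss of playing policy $\pi$ from $v$ onwards against environment $\mu$. For a sequence of policies $\vartheta$ we define:
$$R_v(\vartheta):=\mathbb E\Big[\sum_{t\in[T]}I_t(v)\big(\ell_t-\Lambda_v(\vartheta_t,\mu_t)\big)\Big],\qquad N_v:=\mathbb E\Big[\sum_{t\in[T]}I_t(v)\Big].$$
At the root this is the usual expected switching regret. In this paper we find the functions $\alpha$ for which a learner can guarantee:
$$R_v(\vartheta)\in\tilde{\mathcal O}\big(N_v^{\alpha(v)}\big)\quad\text{for all infosets } v.$$
Provided that the root's exponent is below $1$, they are the functions satisfying:
$$\alpha(v_1)+\alpha(v_1)\alpha(v_2)\cdots\alpha(v_k)\ge1 \tag{1}$$
for all consecutive infosets $v_1,\dots,v_k$. The $\sqrt T$ bound is an extreme point of this region: keeping it rules out an exponent below $1$ in any other subgame. If all subgames are given the same exponent then the best one is $0.618\ldots$ at depth two, $0.682\ldots$ at depth three, and $1-(1+o(1))\ln(H)/H$ at large depth.

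The lower bound rests on the fact that each subgame can send only a limited number of its visits into a worse subgame below it. These limits compound, until the bottom of the tree is inspected too rarely for a change there to be noticed. Most of the work lies in showing that this is the only obstruction. Our algorithm, TrackSub, keeps a separate tracking algorithm for every subgame and reconciles their advice. It also makes extra visits to each subgame, so that the exploration which higher infosets need there is a small enough part of that subgame's play.

### 1.1 Related Work

Switching regret and FixedShare are due to Herbster and Warmuth (1998), and the bandit version Exp3.S is due to Auer et al. (2002). Zhang (2026) studies the multi-armed case with an unknown number of switches. Static regret in the extensive-form bandit problem is treated by Kozuno et al. (2021), Bai et al. (2022a), Fiegel et al. (2023) and, for unknown trees, the recent preprints arXiv:2612.33765 and arXiv:2612.47225. These works bound regret for the whole game.

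For a constant comparator, $R_v$ is the regret for a *blind causal deviation* at $v$ (Farina et al., 2020; Morrill et al., 2021). Morrill et al. also propose a form of sequential rationality for learners. Bai et al. (2022b) control the stronger *trigger regret* under bandit feedback, with bounds that grow as $\sqrt T$ however rarely $v$ is visited. Bounds that scale with the length of a subsequence are known with full information (Blum and Mansour, 2007; Noarov et al., 2023). For hierarchical bandits with i.i.d. losses, square-root regret in each subtree's own visit count underlies the analysis of Kao et al. (2022). We know of no earlier upper or lower bounds of this kind for switching regret in subgames under bandit feedback.

Our lower bound joins two known ideas. Hiding a change in a poorly explored interval is the argument of Garivier and Moulines (2011) and Daniely et al. (2015). Chains along which exploration decays were used by Coquelin and Munos (2007) against UCT, and by Hou (2024) against a restricted class of distributed policies. Our bound places no restriction on the learner. A different regret frontier, between the arms of one bandit, was found by Lattimore (2015).

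Our algorithm combines its advisers in the manner of Blum and Mansour (2007), with a top-down computation like that used for coarse trigger deviations by Anagnostides et al. (2022). Diluting exploration with good play is an idea from incentive-compatible exploration (Mansour et al., 2015). Each adviser is a variant of TrackEFG, with weights modelled on the balanced transitions of Fiegel et al. (2023).

The change of weights is necessary. Section 5.3 shows that TrackEFG, as stated, has linear regret on an unbalanced tree, and that our weights restore its claimed bound. We therefore prove everything that we need about the advisers.

### 1.2 Definitions

We write $[n]:=\{1,\dots,n\}$ and $c^+:=\max\{c,0\}$. The indicator of a statement $P$ is $[\![P]\!]$. Constants hidden by $\mathcal O$ are absolute.

## 2 The Game

We use the model of Pasteris et al. (2026). The internal nodes of a finite tree are divided into infosets $\mathcal N$ and actions $\mathcal A$, and the root $r$ is an infoset. A node $q$ has children $\mathcal C(q)$ and parent $p(q)$. Children of infosets are actions, and children of actions are infosets or leaves. Every leaf carries a loss in $[0,1]$.

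An *environment* $\mu$ selects a child $\mu(a)$ of every action $a$. A play begins at $r$. The learner picks an action at each infoset it meets, the environment moves on from that action, and the learner incurs the loss of the leaf that is reached. A *policy* $\pi$ gives a probability distribution on $\mathcal C(v)$ for every infoset $v$. A *strategy* $\sigma$ is a deterministic policy, and $\sigma(v)$ denotes its action at $v$.

We write $q\preceq q'$ if $q$ is an ancestor of $q'$ or equal to it, and $q\prec q'$ if also $q\ne q'$. The *subgame* at $v$ is the subtree rooted at $v$. The letters $u$ and $v$ always denote infosets. Let $d(v)$ be the number of infosets $u\preceq v$, and let $s(q)$ be the number of actions $a\succeq q$. Let:
$$H:=\max_v d(v),\qquad A:=|\mathcal A|,\qquad B:=\max_v|\mathcal C(v)|.$$
For $q\preceq q'$, let $\pi[q,q']$ be the product of $\pi(a)$ over the actions $a$ with $q\prec a\preceq q'$.

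A *chain* is a sequence of infosets $v_1,\dots,v_k$, where $k\ge1$, such that $p(p(v_{i+1}))=v_i$ for all $i<k$.

We call the game *rich* if:

- every infoset has at least two actions;
- every action with no infoset child has both a leaf child of loss $0$ and a leaf child of loss $1$.

Richness is used only in the lower bound.

## 3 The Problem and Results

Let $T\ge2$. Environments $\mu_1,\dots,\mu_T$ are fixed in advance and hidden from the learner, who knows the tree and $T$. The quantities $R_v(\vartheta)$ and $N_v$ are as in the introduction. Let $K(\vartheta)$ be the number of maximal constant segments of the policy sequence $\vartheta$.

Our first theorem restricts guarantees of any concave shape.

**Theorem 1.** *Let $v_1,\dots,v_k$ be a chain in a rich game. For each infoset $v$ let $G_v:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with $G_r(T)\le T/8$ and $1\le G_{v_1}(T)\le T/8$. Suppose that a learner satisfies:*
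$$R_v(\vartheta)\le\frac{G_v(N_v)}{H+1}$$
*for all environment sequences, all $v$, and all $\vartheta$ with $K(\vartheta)\le2$. Then:*
$$G_{v_1}(T)\cdot(G_{v_k}\circ\cdots\circ G_{v_1})(T)\ \ge\ \frac{(|\mathcal C(v_k)|-1)\,T}{24}.$$

*Proof.* See Section 5.1. ∎

Call $\alpha:\mathcal N\to(0,1]$ *admissible* if (1) holds for every chain. TrackSub takes as parameters an admissible $\alpha$ and an integer $K\ge1$.

**Theorem 2.** *In every game, for all environment sequences, all $v$, and all $\vartheta$ with $K(\vartheta)\le K$, TrackSub achieves:*
$$R_v(\vartheta)\in\mathcal O\Big(H^3\ln(AT)\,(KA)^{1-\alpha(v)}N_v^{\alpha(v)}\Big).$$
*It takes $\mathcal O(H^2B)$ time per trial. Its initialisation time and space are $\mathcal O(HA)$.*

*Proof.* See Section 5.2. ∎

For a fixed game, call $\alpha$ *attainable* if there are learners, one for each $T$, and numbers $C_T=T^{o(1)}$ such that $R_v(\vartheta)\le C_T(1+N_v)^{\alpha(v)}$ for all environment sequences, all $v$, and all $\vartheta$ with $K(\vartheta)\le2$. Let $\alpha_H$ be the positive root of $\alpha+\alpha^H=1$.

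**Theorem 3.** *In a rich game, a function $\alpha$ with $\alpha(r)<1$ is attainable if and only if it is admissible. Moreover:*

1. *If $\alpha$ is attainable and $\alpha(r)=1/2$, then $\alpha(v)=1$ for all $v\neq r$.*
2. *The smallest attainable constant function is $\alpha_H$.*
3. *If some infoset of depth $H$ has $D+1$ actions then, for all large $T$, no learner guarantees*
$$R_v(\vartheta)\le \frac{(D/25)^{1-\alpha_H}N_v^{\alpha_H}}{H+1}$$
*for all $v$ and all $\vartheta$ with $K(\vartheta)\le2$.*

*Proof.* Admissible functions are attainable by Theorem 2.

Conversely, let $\alpha$ be attainable, with $C_T\ge1$ without loss of generality, and take a chain. If $\alpha(v_1)=1$ then (1) is trivial. Otherwise Theorem 1 applies, for large $T$, with $G_v(n):=(H+1)C_T(1+n)^{\alpha(v)}$. Its left-hand side is $T^{\alpha(v_1)+\prod_i\alpha(v_i)+o(1)}$, which gives (1).

Item 1 follows by applying (1) to the chain from $r$ to $v$. Item 2 follows because, for a constant function, a longest chain gives the strongest constraint.

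For item 3 write $\alpha=\alpha_H$ and take $G_v(n):=Cn^\alpha$ with $C:=(D/25)^{1-\alpha}$. For the chain from $r$ to the given infoset, the left-hand side in Theorem 1 is:
$$C^{1+(1-\alpha^H)/(1-\alpha)}\,T^{\alpha+\alpha^H}=C^{1/(1-\alpha)}\,T=DT/25,$$
which is less than $DT/24$. ∎

When $A\ge4H$ there is a rich game with $D\ge A/2$: take a single chain with two actions at every infoset but the last. So for $K=2$ and exponent $\alpha_H$, the coefficient in Theorem 2 is also optimal in the worst case, up to a factor of $\mathcal O(H^4\ln(AT))$. We do not determine the optimal dependence on $K$, nor the exponents attainable when only static comparators are allowed.

## 4 The Algorithm

**Initialisation.** For each infoset $u$, let $P(u)$ be the minimum of $\prod_{i=2}^k\alpha(v_i)$ over all chains with $v_1=u$. For $v\preceq u$ define:
$$\gamma(v,u):=\frac{1-\alpha(v)}{P(u)},\qquad \kappa(u):=\frac{2H-d(u)}{8H^2}\in\Big[\frac1{8H},\frac1{4H}\Big].$$
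Informally, over $n$ visits to $v$ the algorithm forces about $n^{\gamma(v,u)}$ moves at $u$ on behalf of $v$.

Define $\beta(r):=1$ and, for $a\in\mathcal C(u)$ and an infoset $u'\in\mathcal C(a)$:
$$\beta(u'):=\beta(u)\,\frac{s(a)-1}{s(u')}.$$
For $v\preceq u$ let $\beta_v(u):=\beta(u)/\beta(v)$.

Each infoset $v$ has an *adviser*, consisting of:

- a policy $y_v$ on the subgame at $v$, initially uniform;
- a weight $w_v$, initially $1$;
- a counter $n_v$, initially $1$.

Its current learning rate is:
$$\eta_v:=\frac{n_v^{-\alpha(v)}}{400H^2s(v)}.$$
Its current *exploration flow* is given, for actions $a\succ v$, by:
$$\zeta_v(a):=\frac1{s(v)}\Big(\beta_v(p(a))\,(s(a)-1)+\sum_{b\in\mathcal A:\ v\prec b\preceq a}\beta_v(p(b))\,y_v[b,a]\Big).$$
We also put $\zeta_v(v):=1$, and $\zeta_v(u):=\zeta_v(p(u))$ for $u\succ v$.

**Playing a trial.** We define reach probabilities $x$ down the tree, with $x(r):=1$ and $x(u):=x(p(u))$ for $u\ne r$. For $a\in\mathcal C(u)$ let:
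$$m(a):=\sum_{v\preceq u}\eta_vw_v\,x(v)\,y_v[v,a],\qquad f(a):=\kappa(u)\sum_{v\preceq u}x(v)\,n_v^{\gamma(v,u)-1}\zeta_v(a).$$
Here $m(a)$ is the advisers' demand for $a$ and $f(a)$ is the probability forced onto $a$. Let $m(u)$ and $f(u)$ be the sums of these quantities over $a\in\mathcal C(u)$, and set:
$$x(a):=f(a)+\big(x(u)-f(u)\big)\frac{m(a)}{m(u)}.$$
At $u$ the learner takes action $a$ with probability $\pi(a):=x(a)/x(u)$. These formulas define $x$ on the whole tree, but are evaluated only at the infosets visited.

**Updating.** Let the play be $u_1,b_1,\dots,u_k,b_k$, with last action $z:=b_k$ and loss $\ell$. Only the advisers of $u_1,\dots,u_k$ change, and all right-hand sides below use values from the start of the trial.

For the adviser of $v=u_h$, write $\beta_i:=\beta_v(u_i)$. Compute $\theta_k:=\eta_v\ell\,x(v)/x(z)$ and then, for $i=k,\dots,h$:
$$\theta_{i-1}:=-\frac1{\beta_i}\ln\Big(1-y_v(b_i)+y_v(b_i)e^{-\beta_i\theta_i}\Big).$$
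Define the adviser's *mix loss* and *charge* as:
$$M_v:=\theta_{h-1},\qquad c_v:=42H\sum_{i=h}^k\frac{f(u_i)}{x(u_i)}.$$
For $h\le i\le k$ and $a\in\mathcal C(u_i)$ update:
$$y_v(a)\leftarrow\frac{T}{T+1}\,y_v(a)\exp\Big(\beta_i\big(\theta_{i-1}-[\![a=b_i]\!]\theta_i\big)\Big)+\frac1{(T+1)|\mathcal C(u_i)|}.$$
Finally update:
$$w_v\leftarrow\max\big\{1,\ w_v\exp\big(\eta_v(\ell-c_v)-M_v\big)\big\},\qquad n_v\leftarrow n_v+\frac1{Ks(v)}.$$

By the choice of $\theta_{i-1}$, each $y_v$ remains a policy. All its probabilities are at least $1/((T+1)B)$. To show that $\pi$ is also a policy we need two lemmas.

**Lemma 1.** *For all $v\preceq u$:*

1. *$\alpha(v)\ge1/2$ and $\gamma(v,u)\ge1-\alpha(v)$.*
2. *If $p(p(u'))=u$ then $\gamma(v,u')\le\alpha(u')\gamma(v,u)\le\gamma(v,u)$.*
3. *If $v\preceq v'\preceq u$ then $\gamma(v',u)\le\alpha(v)$.*

*Proof.* Item 1 follows from (1) with $k=1$ and from $P(u)\le1$. Item 2 follows from $P(u)\le\alpha(u')P(u')$.

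Admissibility says that $\gamma(v,v)\le\alpha(v)$, so item 2 gives $\gamma(v,u)\le\alpha(v)$ whenever $v\preceq u$. If $\alpha(v')\le\alpha(v)$ we then have $\gamma(v',u)\le\alpha(v')\le\alpha(v)$. Otherwise $\gamma(v',u)\le\gamma(v,u)\le\alpha(v)$. ∎

**Lemma 2.** *For all $v\preceq u$ we have $\sum_{a\in\mathcal C(u)}\zeta_v(a)=\zeta_v(u)$. In particular $\zeta_v\le1$.*

*Proof.* In the definition of $\zeta_v(a)$ the summand with $b=a$ equals $\beta_v(u)$. Hence:
$$s(v)\sum_{a\in\mathcal C(u)}\zeta_v(a)=\beta_v(u)s(u)+\sum_{b\in\mathcal A:\ v\prec b\prec u}\beta_v(p(b))\,y_v[b,u].$$
For $u=v$ this is $s(v)$. For $u\succ v$ it is $s(v)\zeta_v(p(u))$, since $\beta_v(u)s(u)=\beta_v(p(p(u)))(s(p(u))-1)$. ∎

From here on let $L(u):=\sum_{v\preceq u}\eta_vw_v$. The definition of $m$ gives:
$$m(r)=L(r),\qquad m(u)=m(p(u))+\eta_uw_ux(u)\quad\text{for }u\ne r. \tag{2}$$

**Theorem 4.** *On every trial $\pi$ is a policy with positive probabilities. For all $u$ and $a\in\mathcal C(u)$ we have $f(u)\le x(u)$, $f(a)\le x(a)$ and:*
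$$m(a)\le6HL(u)x(a),\qquad m(u)\le6HL(u)x(u).$$

*Proof.* Let $g:=x-f$ and $\omega:=1-1/(4H)$. We prove by induction down the tree that:
$$g(u)\ge\frac{x(u)}{4H}>0,\qquad m(u)\le4H\omega^{1-d(u)}L(u)g(u). \tag{3}$$
At the root this follows from $f(r)\le1/(4H)$ and (2).

Suppose that (3) holds at $u$ and take $a\in\mathcal C(u)$. Since $g(a)=g(u)m(a)/m(u)$, we have $g(a)>0$ and:
$$m(a)\le4H\omega^{1-d(u)}L(u)g(a). \tag{4}$$
Let $u'\in\mathcal C(a)$ be an infoset. All counters are at least $1$, so Lemmas 1 and 2 give:
$$f(u')\le\frac{\kappa(u')}{\kappa(u)}f(a)+\kappa(u')x(a)\le\Big(1-\frac1{2H}\Big)f(a)+\frac{x(a)}{4H}.$$
As $x(u')=x(a)=g(a)+f(a)$, it follows that:
$$g(u')\ge\omega g(a)+\frac{f(a)}{4H}\ge\frac{x(u')}{4H}.$$
Substituting (4), $g(a)\le g(u')/\omega$ and $x(u')\le4Hg(u')$ into (2) proves (3) at $u'$.

Thus $g>0$ everywhere, and $\sum_{a\in\mathcal C(u)}x(a)=x(u)$ by definition. The bounds on $m$ follow from (3), (4) and $\omega^H\ge3/4$. ∎

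## 5 Analysis

### 5.1 The Lower Bound

We first prove Theorem 1. We use random environment sequences drawn before play begins. By Jensen's inequality, the assumed guarantee still holds when $R_v$ and $N_v$ are averaged over this draw.

Consider the path from $r$ to $v_k$. Our environments always continue along this path after an action that lies on it. Call any other action at an infoset of the path an *exit*, so that every play takes exactly one exit. All actions at $v_k$ are exits. Choose $D:=|\mathcal C(v_k)|-1$ of them and call these *doors*.

On each trial every exit receives an independent random bit. The environment below the exit is chosen so that all plays through it have that bit as their loss, which is possible by richness. With $\Delta:=1/(H+1)$, the bits have the following means in the *closed sequence*:

- Exits above $v_1$ have mean $1$.
- Exits at $v_i$ that are not doors have mean $i\Delta$. Every $v_i$ has such an exit.
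- Doors have mean $1$.

The exit taken on a trial is independent of that trial's bits, since nothing observed before the exit depends on them.

For the closed sequence, let $\bar N_i$ be the expected number of visits to $v_i$. Let $\bar N_{k+1}$ be the expected number of trials on which a door is taken.

**Lemma 3.** *We have $T-\bar N_1\le T/8$ and $\bar N_{k+1}\le(G_{v_k}\circ\cdots\circ G_{v_1})(T)$.*

*Proof.* In the subgame at $v_i$, compare with a fixed strategy that takes a non-door exit at $v_i$. No exit in this subgame has a smaller mean. A play that reaches $v_{i+1}$, or takes a door when $i=k$, has mean loss larger by at least $\Delta$. The regret at $v_i$ is therefore at least $\Delta\bar N_{i+1}$, so that:
$$\bar N_{i+1}\le G_{v_i}(\bar N_i).$$
Iterating from $\bar N_1\le T$ gives the second claim.

At the root, compare with a strategy that goes to $v_1$ and takes a non-door exit there. The same reasoning gives $T-\bar N_1\le G_r(T)\le T/8$. ∎

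**Lemma 4.** *We have $G_{v_1}(T)\,\bar N_{k+1}\ge DT/24$.*

*Proof.* Let $G:=G_{v_1}(T)$ and $\tau:=\lfloor2G\rfloor+1$, so that $2G<\tau\le3G\le T$. Take $J:=\lfloor T/\tau\rfloor\ge T/(2\tau)$ disjoint blocks of $\tau$ consecutive trials. In the closed sequence, let $U_j$ be the expected number of trials of block $j$ that miss $v_1$. Let $V_{j,a}$ be the expected number of trials of block $j$ that take door $a$.

Fix $j$ and $a$, and alter the sequence by giving door $a$ loss $0$ from the start of block $j$ onwards. Let $\vartheta$ take a non-door exit at $v_1$ before this block, and go to door $a$ from then on. We have $K(\vartheta)\le2$, and every trial makes a non-negative contribution to $R_{v_1}(\vartheta)$ in expectation.

For a trial $t$ in the block, consider the event that $v_1$ is visited on trial $t$ and that $a$ is not taken on any trial of the block up to and including $t$. The two sequences differ only below $a$, and only from the start of the block, so this event has the same probability in both. Given the event, the learner's mean loss on trial $t$ is at least $\Delta$ and the comparator's loss is $0$. By a union bound, the probabilities of these events sum to at least $\tau-U_j-\tau V_{j,a}$. The guarantee at $v_1$ hence implies:
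$$G\ge\tau-U_j-\tau V_{j,a}.$$
Averaging over all $j$ and $a$, and using Lemma 3, we obtain:
$$\frac\tau2>G\ge\tau-\frac{T}{8J}-\frac{\tau\bar N_{k+1}}{JD}\ge\frac{3\tau}4-\frac{2\tau^2\bar N_{k+1}}{DT}.$$
So $\tau\bar N_{k+1}>DT/8$, and the result follows from $\tau\le3G$. ∎

Lemmas 3 and 4 together prove Theorem 1.

### 5.2 The Upper Bound

We now prove Theorem 2. A subscript $t$ marks the value of a quantity on trial $t$, and is omitted when only one trial is under discussion. Let $\mathbb E_t$ denote expectation given the earlier trials.

Let $\mathcal N_t$ be the set of infosets that some play against $\mu_t$ reaches. Let $\mathcal Z_t$ be the set of actions at these infosets which $\mu_t$ sends to a leaf. Given the earlier trials, each $u\in\mathcal N_t$ is visited with probability $x(u)$, and each $a\in\mathcal Z_t$ is the last action with probability $x(a)$.

For a trial with last action $z$, and a visited infoset $v$, define:
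$$\delta:=\frac{f(z)}{x(z)}\le1,\qquad Y_v:=\frac{\eta_v\ell\,x(v)\,y_v[v,z]}{x(z)}.$$

**Lemma 5.** *For every visited $v$ we have $0\le(1-\delta/2)Y_v\le M_v\le Y_v\le\delta$.*

*Proof.* We use the notation of the update, in which all $\theta_i$ are non-negative. Jensen's inequality gives $\theta_{i-1}\le y_v(b_i)\theta_i$. Hence $\theta_i\le\theta_k\,y_v[b_i,z]$ for $h\le i\le k$, and $M_v\le\theta_k\,y_v[v,z]=Y_v$.

The inequalities $-\ln(1-c)\ge c$ and $1-e^{-c}\ge c-c^2/2$ give:
$$\theta_{i-1}\ge y_v(b_i)\theta_i-\tfrac12\beta_iy_v(b_i)\theta_i^2.$$
Let $Z:=\theta_k\sum_{i=h}^k\beta_i\,y_v[b_i,z]$. Unrolling the last inequality, and then using the definition of $\zeta_v$, we have:
$$M_v\ge Y_v-\frac12\sum_{i=h}^k\beta_i\,y_v[v,b_i]\,\theta_i^2\ge Y_v-\frac12Y_vZ,\qquad Z\le\theta_k\,s(v)\,\zeta_v(z). \tag{5}$$
As $\beta_h=1$ we have $Y_v\le Z$. Finally, Lemma 1(1) and $\kappa\ge1/(8H)$ give:
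$$Z\le\frac{x(v)\,n_v^{-\alpha(v)}\zeta_v(z)}{400H^2\,x(z)}\le\frac{f(z)}{x(z)}=\delta.\qquad∎$$

The next two lemmas show that the charges pay for any growth in the advisers' total weight. For a given trial $t$ define:
$$S:=\sum_{u\in\mathcal N_t}L(u)f(u),\qquad\varepsilon(u):=L(u)x(u)-m(u),\qquad\varepsilon(a):=L(p(a))x(a)-m(a).$$

**Lemma 6.** *We have $\sum_{a\in\mathcal Z_t}\varepsilon(a)^+\le6HS$.*

*Proof.* By (2) we have $\varepsilon(r)=0$, and $\varepsilon(u)=\varepsilon(p(u))$ for $u\ne r$. For $a\in\mathcal C(u)$, the definition of $x(a)$ and Theorem 4 give:
$$\varepsilon(a)-\pi(a)\varepsilon(u)=\pi(a)m(u)-m(a)\le\frac{m(u)f(a)}{x(u)}\le6HL(u)f(a).$$
It follows that:
$$\sum_{a\in\mathcal C(u)}\varepsilon(a)^+\le\varepsilon(u)^++6HL(u)f(u).$$
Sum this over $u\in\mathcal N_t$. The term of each action outside $\mathcal Z_t$ cancels with the term of the infoset $\mu_t(a)$, which leaves the result. ∎

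**Lemma 7.** *For all $t\in[T]$ we have $\mathbb E_t\big[\sum_vw_{t+1,v}\big]\le H+\sum_vw_{t,v}$.*

*Proof.* Take a visited $v$ and let $X:=\eta_v\ell-(M_v+\eta_vc_v)$. Since $X\le1$ we have $e^X\le1+X+X^2$. Also:
$$X^2\le\eta_v^2+2M_v^2+2\eta_v^2c_v^2.$$
As $c_v\le42H^2$ we have $2\eta_vc_v\le1/4$. Keeping only the adviser's own term in $f(v)$ gives $c_v\ge42H\kappa(v)n_v^{-\alpha(v)}\ge4\eta_v$. Lemma 5 gives $M_v^2\le\delta Y_v$ and $M_v\ge(1-\delta/2)Y_v$. Together these imply:
$$e^X-1\le\eta_v\ell-Y_v+\tfrac52\delta Y_v-\tfrac12\eta_vc_v.$$

The new weight is at most $1+w_ve^X$. Summing over the visited infosets, we have:
$$\sum_vw_v\eta_v=L(u_k),\qquad\sum_vw_vY_v=\frac{\ell\,m(z)}{x(z)}\le6HL(u_k).$$
So the total weight increases by at most:
$$H+\frac{\ell\,\varepsilon(z)}{x(z)}+15HL(u_k)\frac{f(z)}{x(z)}-21H\sum_{i=1}^kL(u_i)\frac{f(u_i)}{x(u_i)}.$$
The second term has conditional expectation at most $6HS$ by Lemma 6. The third has conditional expectation at most $15HS$, and the last has conditional expectation exactly $-21HS$. ∎

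For the rest of this subsection fix an infoset $v$ and write $\alpha:=\alpha(v)$.

Given a strategy $\sigma$, let $\mathcal U(\sigma)$ be the set of infosets $u\succeq v$ such that $\sigma$ chooses every action between $v$ and $u$. Define:
$$\Psi_t(\sigma):=\sum_{u\in\mathcal U(\sigma)}\frac{\ln y_{t,v}(\sigma(u))}{\beta_v(u)}.$$
If $v$ is visited on trial $t$ and all actions taken from $v$ onwards agree with $\sigma$, let $\hat\ell_t(\sigma):=\ell_t\,x_t(v)/x_t(z_t)$. Otherwise let $\hat\ell_t(\sigma):=0$. When $v\in\mathcal N_t$, exactly one action of $\mathcal Z_t$ produces this agreement, so:
$$\mathbb E_t[\hat\ell_t(\sigma)]=\mathbb E_t[I_t(v)]\,\Lambda_v(\sigma,\mu_t). \tag{6}$$

**Lemma 8.** *We always have $-H\ln((T+1)B)\le\Psi_t(\sigma)\le0$. If $v$ is visited on trial $t$ then:*
$$\Psi_{t+1}(\sigma)-\Psi_t(\sigma)\ge M_{t,v}-\eta_{t,v}\hat\ell_t(\sigma)-H/T.$$

*Proof.* If $a\in\mathcal C(u)$ has infoset children then their values of $s$ sum to $s(a)-1$, so their values of $1/\beta_v$ sum to $1/\beta_v(u)$. Each depth therefore contributes at most $1$ to $\sum_{u\in\mathcal U(\sigma)}1/\beta_v(u)$, and this sum is at most $H$. The first claim follows.

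Now let $v=u_h$. Let $j\ge h$ be the first index with $b_j\ne\sigma(u_j)$, taking $j:=k$ if there is none. The visited members of $\mathcal U(\sigma)$ are $u_h,\dots,u_j$. As $\ln(T/(T+1))\ge-1/T$, the update gives:
$$\Psi_{t+1}(\sigma)-\Psi_t(\sigma)\ge\sum_{i=h}^j\big(\theta_{i-1}-[\![\sigma(u_i)=b_i]\!]\theta_i\big)-\frac HT.$$
The sum telescopes to $M_{t,v}-\eta_{t,v}\hat\ell_t(\sigma)$. ∎

Let $\Gamma:=\mathbb E\big[\sum_tI_t(v)c_{t,v}\big]$ be the expected total charge of the adviser of $v$.

**Lemma 9.** *If $K(\vartheta)\le K$ then:*
$$R_v(\vartheta)\le\Gamma+\mathcal O\Big(H^3\ln(AT)\,Ks(v)\Big(1+\frac{N_v}{Ks(v)}\Big)^{\alpha}\Big).$$

*Proof.* Drawing one strategy from the policy of each segment expresses $R_v(\vartheta)$ as an average of regrets against strategy sequences with at most $K$ segments. So it suffices to treat such a sequence $\sigma_1,\dots,\sigma_T$.

Let $w^*:=\max_{t\le T+1}w_{t,v}$ and define:
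$$\Phi_t(\sigma):=\ln w^*-\ln w_{t,v}-\Psi_t(\sigma),\qquad F:=\ln w^*+H\ln((T+1)B).$$
Then $0\le\Phi_t(\sigma)\le F$. By Lemma 8 and the weight update, on every trial we have:
$$I_t(v)(\ell_t-c_{t,v})-\hat\ell_t(\sigma)\le\frac{\Phi_t(\sigma)-\Phi_{t+1}(\sigma)+H/T}{\eta_{t,v}}.$$
Since $1/\eta_{t,v}$ is non-decreasing, summation by parts bounds the sum of $(\Phi_t(\sigma)-\Phi_{t+1}(\sigma))/\eta_{t,v}$ over any one segment by $F/\eta_{T+1,v}$. Write $n:=n_{T+1,v}$. Summing over the segments, taking expectations and using (6) gives:
$$R_v(\sigma_1,\dots,\sigma_T)\le\Gamma+400H^2Ks(v)\,\mathbb E\big[(F+H)n^\alpha\big].$$

By Lemma 7, $\mathbb E[w^*]\le\sum_{t\le T+1}\mathbb E[w_{t,v}]\le A(T+1)^2$. Let $W:=A(T+1)^3$. As $\ln w^*\le\ln W+w^*/W$ and $1\le n\le T+1$, we have:
$$\mathbb E[n^\alpha\ln w^*]\le\ln(W)\,\mathbb E[n^\alpha]+1\le(1+\ln W)\,\mathbb E[n^\alpha].$$
The result follows since $\mathbb E[n^\alpha]\le(1+N_v/(Ks(v)))^\alpha$ by Jensen's inequality. ∎

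It remains to bound the charges. Those caused by advisers inside the subgame are controlled by admissibility. Those caused by advisers above it are covered by the visits to $v$ which those same advisers force.

**Lemma 10.** *We have $\Gamma\in\mathcal O\big(H^3\ln(T)\,(KA)^{1-\alpha}N_v^\alpha\big)$.*

*Proof.* By the definition of the charge:
$$\Gamma=42H\,\mathbb E\Big[\sum_t\ \sum_{u\in\mathcal N_t:\,u\succeq v}f_t(u)\Big].$$
By Lemma 2:
$$f(u)\le\frac1{4H}\sum_{v'\preceq u}x(v')\,n_{v'}^{\gamma(v',u)-1}\zeta_{v'}(u).$$
The environment selects only one child of each action. So Lemma 2 also shows that, for $v'\preceq u'$, the sum of $\zeta_{v'}(u)$ over the infosets $u\in\mathcal N_t$ with $u\succeq u'$ is at most $H\zeta_{v'}(u')$. We apply Lemma 1(3) when $v'\succeq v$, and Lemma 1(2) when $v'\prec v$, to get:
$$4\sum_{u\in\mathcal N_t:\,u\succeq v}f(u)\le\sum_{v'\in\mathcal N_t:\,v'\succeq v}x(v')\,n_{v'}^{\alpha-1}+[\![v\in\mathcal N_t]\!]\sum_{v'\prec v}x(v')\,n_{v'}^{\gamma(v',v)-1}\zeta_{v'}(v). \tag{7}$$
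We bound the two sums separately, using the fact that $n_{v'}\ge j/(Ks(v'))$ on the $j$-th visit to $v'$.

First take $v'\succeq v$. Since $\alpha\ge1/2$, the expected total of its term over all trials is:
$$\mathbb E\Big[\sum_tI_t(v')\,n_{t,v'}^{\alpha-1}\Big]\le2\,(Ks(v'))^{1-\alpha}N_{v'}^\alpha,$$
where we used $\sum_{j\le n}j^{\alpha-1}\le n^\alpha/\alpha$ and Jensen's inequality. Over the infosets $v'\succeq v$ of any one depth we have $\sum s(v')\le A$ and $\sum N_{v'}\le N_v$. By Hölder's inequality, the first sum in (7) therefore contributes at most $2H(KA)^{1-\alpha}N_v^\alpha$.

Now take $v'\prec v$ and let $u:=p(p(v))$. By Theorem 4:
$$x(v)\ge f(p(v))\ge\frac1{8H}\,x(v')\,n_{v'}^{\gamma(v',u)-1}\zeta_{v'}(v).$$
Since $\gamma(v',v)\le\alpha\gamma(v',u)$ and $\zeta_{v'}(v)\le1$, it follows that:
$$x(v')\,n_{v'}^{\gamma(v',v)-1}\zeta_{v'}(v)\le\Big(x(v')\,n_{v'}^{\gamma(v',u)-1}\zeta_{v'}(v)\Big)^{\alpha}\Big(\frac{x(v')}{n_{v'}}\Big)^{1-\alpha}\le\big(8Hx(v)\big)^\alpha\Big(\frac{x(v')}{n_{v'}}\Big)^{1-\alpha}.$$
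Sum this over the trials with $v\in\mathcal N_t$, on which also $v'\in\mathcal N_t$, and take expectations. By Hölder's inequality the result is at most:
$$(8HN_v)^\alpha\Big(\mathbb E\Big[\sum_t\frac{I_t(v')}{n_{t,v'}}\Big]\Big)^{1-\alpha}\le8H\,N_v^\alpha\big(KA(1+\ln T)\big)^{1-\alpha}.$$
There are fewer than $H$ infosets $v'\prec v$. Adding the two contributions and multiplying by $42H/4$ gives the result. ∎

We can now finish the proof of Theorem 2. If $N_v\le Ks(v)$ then $R_v(\vartheta)\le N_v\le(KA)^{1-\alpha}N_v^\alpha$. Otherwise:
$$Ks(v)\Big(1+\frac{N_v}{Ks(v)}\Big)^\alpha\le2(KA)^{1-\alpha}N_v^\alpha,$$
and Lemmas 9 and 10 give the regret bound.

A trial involves at most $H$ advisers at each of at most $H$ infosets. The products $y_v[v,a]$ and the sums in $\zeta_v(a)$ can be carried down the path in constant time per adviser and action, so a trial takes $\mathcal O(H^2B)$ time. Each action is stored by at most $H$ advisers, which gives the space and initialisation bounds. This proves Theorem 2.

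### 5.3 A Correction to TrackEFG

Our exponents $\beta$ belong to infosets. In TrackEFG they belong to actions, and an action $a$ at the root has exponent $s(a)$. The proof of Lemma 7 of Pasteris et al. (2026) cancels the exponent of the learner's action against that of the comparator's action at the same infoset. These two exponents can differ, and the following example shows that the regret bound can then fail.

Let the root have two actions. The first leads to a leaf of loss $3/4$. The second leads to an infoset with one action, which leads to a leaf of loss $1/2$. The two root actions have exponents $1$ and $2$, so TrackEFG's update at the root is exactly that of loss-based Exp3.S on the constant losses $3/4$ and $1$. With its parameter $\rho=1$, the usual Exp3.S bound shows that it takes the second action $\mathcal O(\sqrt{T\ln T})$ times in expectation. Its true regret is therefore $T/4-o(T)$.

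The bound claimed for TrackEFG is recovered by playing the policy $y_r$ of our root adviser directly, with a constant learning rate $\eta$. Then $x(z)=y_r[r,z]$ and $Y_r=\eta\ell$, while (5), (6) and Lemma 8 hold with unchanged proofs. Since $\sum_{a\in\mathcal Z_t}\zeta_r(a)=1$ by Lemma 2, inequality (5) gives $\mathbb E_t[M_{t,r}]\ge\eta\,\mathbb E_t[\ell_t]-\eta^2A/2$. Summing Lemma 8 over each segment then yields:
$$R_r(\vartheta)\le\frac{H\big(K(\vartheta)\ln((T+1)B)+1\big)}{\eta}+\frac{\eta AT}2.$$
For $\eta=\rho^{-1}\sqrt{H/(AT)}$ this is $\tilde{\mathcal O}\big((1/\rho+\rho K(\vartheta))\sqrt{HAT}\big)$, with $\mathcal O(HB)$ time per trial.
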